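\documentclass[letterpaper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,booktabs,tcolorbox}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\p}{\mathrm{P}}
\newcommand{\np}{\mathrm{NP}}
\newcommand{\conp}{\mathrm{coNP}}
\newcommand{\bpp}{\mathrm{BPP}}
\newcommand{\zpp}{\mathrm{ZPP}}
\newcommand{\hel}{\mathsf{hel}}
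\newcommand{\cat}[2]{\langle #1;#2\rangle}
\newcommand{\Hpoly}{\cH_{\mathrm{poly}}}

\title{On Communication Complexity of Realizability Problems\\ with Arbitrary Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alice and Bob each hold $n$ labelled examples, and they want to know whether a single hypothesis from a class $\cH$ agrees with all of them. They may send examples and bits at unit cost. Kane, Livni, Moran and Yehudayoff proved that $\p=\np\cap\conp$ for these \emph{realizability problems} when the labels are binary, and asked whether this persists for infinite label sets.

We prove a trichotomy that covers every class over every label set. Either $O(\log n)$ messages suffice deterministically; or $O(\log n)$ messages suffice with randomness, while deterministic protocols need $\Omega(n/\log n)$; or even randomized protocols need $\Omega(n/\log n)$ messages for infinitely many $n$. The first two cases together are exactly $\np\cap\conp$. We characterize them combinatorially, by a parameter that we call the \emph{clash density}, and statistically, as the classes of finite coVC dimension that are properly PAC learnable on finite sets.

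The middle case occurs, so the question has a negative answer. Whether $2n$ convex polygons in the plane have a common point can be certified either way by at most three of them, and can be decided with $O(\log n)$ randomized messages. Yet every deterministic protocol has to send $n$ polygons. Altogether, $\p\subsetneq\zpp=\bpp=\np\cap\conp$.
\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

Many distributed algorithms for learning and optimization work by passing around a few well-chosen data points or constraints. Kane, Livni, Moran and Yehudayoff~\cite{KLMY} studied such algorithms in a variant of Yao's model~\cite{Yao} that charges one unit for an example, however long its description is. Their central object is the \emph{realizability problem} for a class $\cH$, in which two parties decide whether some $h\in\cH$ fits both of their samples. For binary classes they showed that three conditions are equivalent: there is an efficient deterministic protocol; both answers have short certificates; and the VC dimension and the coVC dimension (a Helly number) are both finite.

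They raised two questions about the reach of this theorem. Does $\p=\np\cap\conp$ continue to hold for multiclass problems, say with labels in $\N$? And is there a common explanation for their theorem and the classical theorem of Aho, Ullman and Yannakakis~\cite{AUY}, which holds for all total functions in Yao's model?

The first question is broader than it may look. With arbitrary labels, an example can encode an arbitrary constraint on the hypothesis (see Section~\ref{sec:model}). So the question is really about all two-party feasibility problems: which families of constraints can be solved by exchanging a few constraints? We answer it as follows.
\begin{itemize}
\item {\bf Characterization.} A class has an efficient \emph{randomized} protocol if and only if both answers have short certificates. This happens if and only if its clash density is sublinear, and if and only if it has finite coVC dimension and is properly PAC learnable on finite sets (Theorem~\ref{thm:char}).
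\item {\bf Trichotomy.} The deterministic and the randomized complexity are each either at most logarithmic or, infinitely often, nearly linear (Theorem~\ref{thm:tri}).
\item {\bf Separation.} Randomness is essential. There is a class with countably many labels and constant-size certificates for which no deterministic protocol beats sending an entire input (Theorem~\ref{thm:sep}). The hard problem is to decide whether convex polygons in the plane have a common point.
\end{itemize}
As for the second question, we show that no analog of~\cite{AUY} holds for general total functions in this model, even if randomness is allowed (Theorem~\ref{thm:general}).

\paragraph{Related work.}
The closest work is~\cite{KLMY}. We take from it the model, the coVC dimension, the idea of certifying realizability by boosting, and the recursive shape of the planar hard instance. Protocols based on reweighting appear in~\cite{BBFM,DPSV}, and the method goes back to Clarkson's algorithm for linear programming~\cite{Cla}. Distributed linear programming, convex set disjointness and LP-type problems of bounded VC dimension were studied further in~\cite{AKZ,BKMS,VWW}. Chazelle and Matou\v{s}ek~\cite{CM} derandomized Clarkson's algorithm using $\eps$-nets. Theorem~\ref{thm:sep} shows that in the two-party setting, without a bound on the VC dimension, it cannot be derandomized by any method. Recently Chernikov~\cite{Che} settled another question from~\cite{KLMY} by showing that every binary class of finite VC dimension is in $\np$.

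The clash density is modelled on the density of one-inclusion graphs~\cite{HLW,DS}. Improper multiclass learnability is characterized by the DS dimension~\cite{BCDMY}. Proper learnability is strictly stronger~\cite{DS}, and on infinite domains it is not determined by the finite restrictions of the class~\cite{ADDST}. For binary classes, the coVC dimension is closely tied to the sample complexity of proper learning~\cite{BHMZ}. Our randomized lower bound adapts the information-theoretic proof for set disjointness of Bar-Yossef, Jayram, Kumar and Sivakumar~\cite{BJKS}.

\section{Model and Main Results}

\subsection{Communication Model}\label{sec:model}

Let $\X$ and $\Y$ be arbitrary sets, let $\Z=\X\times\Y$ be the set of examples, and let $\cH\subseteq\Y^\X$ be nonempty. A \emph{sample} is a finite, possibly empty, sequence of examples, and $\cat{S}{S'}$ denotes concatenation. A sample, or a finite set of examples, is \emph{realizable} if some $h\in\cH$ satisfies $h(x)=y$ for each of its members $(x,y)$. For a distribution $\nu$ on examples, $L_\nu(h)=\Pr_{(x,y)\sim\nu}[h(x)\neq y]$. All distributions on examples have finite support, and logarithms are in base two.

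\paragraph{Protocols.}
Alice gets a sample $S_a$ and Bob gets a sample $S_b$, each of size at most $n$. They must decide whether $\cat{S_a}{S_b}$ is realizable. A \emph{message} is either a bit or an example from the speaker's own input. The transcript so far determines who speaks next, whether the protocol has ended, and what it outputs. The cost of an execution is its number of messages. We write
\begin{itemize}
\item $D_\cH(n)$ for the least worst-case cost of a deterministic protocol;
\item $R_\cH(n)$ for the least worst-case cost of a public-coin protocol with error at most $1/3$;
\item $R^0_\cH(n)$ for the least expected cost, on the worst input, of a private-coin protocol that never errs.
\end{itemize}
In~\cite{KLMY} one protocol serves all input sizes. This makes no difference here, since the sizes can be exchanged with $O(\log n)$ bits.

\paragraph{Complexity classes.}
A \emph{proof} is a sequence of bits and examples. We write $N^{np}_\cH(n)\le t$ if there are predicates $A(S_a,P)$ and $B(S_b,P)$ with two properties. If the input is realizable, then both predicates accept some proof of length at most $t$ whose examples come from the input. If it is not, then no proof at all is accepted by both. Exchanging the two cases defines $N^{conp}_\cH(n)$. The class $\cH$ is in $\p$, $\bpp$, $\zpp$, $\np$ or $\conp$ if $D_\cH$, $R_\cH$, $R^0_\cH$, $N^{np}_\cH$ or $N^{conp}_\cH$, respectively, is bounded by a polynomial in $\log n$.

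\paragraph{Constraints as examples.}
Let $\cF$ be any family of subsets of a nonempty set $\Omega$. Put $\X=\cF$ and $\Y=\Omega\cup\{\star\}$, and let $\cH_\cF=\{h_\omega:\omega\in\Omega\}$, where
\[
h_\omega(F)=\begin{cases}\star&\omega\in F,\\ \omega&\omega\notin F.\end{cases}
\]
The sample $((F_1,\star),\dots,(F_n,\star))$ is realizable exactly when $F_1\cap\dots\cap F_n\neq\emptyset$. An example with any other label leaves at most one candidate hypothesis, and then $O(1)$ messages settle the problem. Thus the realizability problem for $\cH_\cF$ is the feasibility problem for constraints from $\cF$.

\subsection{Clash Density and Proper Learning}

Following~\cite{KLMY}, the \emph{coVC dimension} of $\cH$ is the supremum of the sizes of minimal non-realizable sets of examples. The next definition replaces both this dimension and the VC dimension.

A \emph{list} is a sequence $v=(v_1,\dots,v_m)$ of samples, which we call its \emph{blocks}. Its \emph{size} is $\sum_i|v_i|$, and it is realizable if the concatenation of its blocks is. Two realizable lists $u,v$ with $m$ blocks \emph{clash in direction $i$} if $u_j=v_j$ for all $j\ne i$ and no hypothesis in $\cH$ is consistent with both lists.

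\begin{definition}[Clash density]
A \emph{clash graph} is a finite nonempty graph whose vertices are labelled by realizable lists, all with the same number of blocks, such that
\begin{enumerate}
\item the two ends of every edge clash, and
\item the edges at any one vertex have distinct directions.
\end{enumerate}
Different vertices may carry the same list. The \emph{clash density} $\mu_\cH(n)$ is the supremum of the average degrees of clash graphs whose lists have size at most $n$.
\end{definition}

An empty block cannot take part in a clash, so $\mu_\cH(n)\le n$. Each of the two obstructions from~\cite{KLMY} forces equality.

\begin{example}[Shattering]\label{ex:cube}
Suppose that $x_1,\dots,x_n$ each have two distinct labels, and that all $2^n$ resulting labellings are realizable. Taking single examples as blocks makes the $n$-cube a clash graph. So $\mu_\cH(n)=n$.
\end{example}

\begin{example}[Large coVC dimension]\label{ex:star}
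Let $S$ be a minimal non-realizable set of $n+1$ examples. Take as vertices all sequences of $n$ distinct members of $S$. The edge in direction $i$ replaces the $i$'th entry by the missing member. So $\mu_\cH(n)=n$. In particular, $\mu_\cH(n)=o(n)$ implies that the coVC dimension is finite.
\end{example}

These are not the only obstructions; see Section~\ref{sec:dims}.

\begin{definition}[Proper learning on finite sets]
The class $\cH$ is \emph{properly PAC learnable on finite sets} if for every $\eps>0$ there is an integer $m$ with the following property. For every finite $W\subseteq\Z$ there is a randomized map $g:W^m\to\cH$ such that $\E_{S\sim\nu^m,\,g}\,L_\nu(g(S))\le\eps$ for every distribution $\nu$ whose support is a realizable subset of $W$.
\end{definition}

Note that $m$ does not depend on $W$. We work with finite sets because the communication problem sees only finite samples.

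\subsection{Main Results}

Our first result identifies the classes that have efficient protocols.

\begin{theorem}[A characterization of $\np\cap\conp$]\label{thm:char}
For every class $\cH\subseteq\Y^\X$ the following are equivalent.
\begin{enumerate}
\item[(i)] $\cH$ is in $\bpp$.
\item[(ii)] $\cH$ is in $\np\cap\conp$.
\item[(iii)] $\mu_\cH(n)=o(n)$.
\item[(iv)] $\cH$ has finite coVC dimension and is properly PAC learnable on finite sets.
\item[(v)] $R^0_\cH(n)=O(\log n)$.
\end{enumerate}
\end{theorem}

Here and below, hidden constants may depend on $\cH$. The lower bound behind the theorem holds for every $n$.

\begin{theorem}[Clash density lower bound]\label{thm:lb}
For every $\cH$ and $n$, we have $\mu_\cH(n)\le 1152\,R_\cH(n)\log(n+2)$.
\end{theorem}

Together, the two theorems give a gap in the spirit of Sauer's lemma: if $\mu_\cH(n)=o(n)$, then $\mu_\cH(n)=O(\log^2n)$. Deterministic complexity has a gap as well, for a different reason.

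\begin{theorem}[Trichotomy]\label{thm:tri}
Every class $\cH\subseteq\Y^\X$ satisfies exactly one of the following.
\begin{enumerate}
\item[(a)] $D_\cH(n)=O(\log n)$.
\item[(b)] $R^0_\cH(n)=O(\log n)$ and $D_\cH(n)=\Omega(n/\log n)$.
\item[(c)] For some $c>0$, we have $R_\cH(n)\ge cn/\log n$ for infinitely many $n$.
\end{enumerate}
\end{theorem}

Half-planes are in case (a) by~\cite{KLMY}, and a binary class of infinite VC dimension is in case (c). For case (b), call a subset of $\R^2$ a \emph{polygon} if it is an intersection of finitely many closed half-planes with rational coefficients. Unbounded polygons and the whole plane are allowed. Let $\Hpoly$ be the class $\cH_\cF$, where $\Omega=\Q^2$ and the constraints are the polygons. Its domain and its label set are countable.

\begin{theorem}[$\p\ne\np\cap\conp$]\label{thm:sep}
For $\cH=\Hpoly$ we have
\[
N^{np}_\cH(n)\le2,\qquad N^{conp}_\cH(n)\le4,\qquad R^0_\cH(n)=O(\log n),\qquad\text{and}\qquad D_\cH(n)\ge n.
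\]
Moreover, every deterministic protocol of finite worst-case cost sends at least $n$ examples on some input, no matter how many bits it uses.
\end{theorem}

The trivial protocol costs $n+1$, so this is tight. Finally, the equality $\zpp=\np\cap\conp$ depends on the structure of realizability problems and not just on the model.

\begin{theorem}[General total functions]\label{thm:general}
For every even $n$ there is a total Boolean function of two samples of size at most $n$, such that both of its values have proofs of length one, and every public-coin protocol with error $1/3$ for it has cost $\Omega(n/\log n)$.
\end{theorem}

Theorem~\ref{thm:lb} is proved in Appendix~\ref{app:lb}, Theorems~\ref{thm:char} and~\ref{thm:tri} in Appendix~\ref{app:main}, and Theorems~\ref{thm:sep} and~\ref{thm:general} in Appendix~\ref{app:sep}.

\section{Proof Techniques Overview}

\subsection{Boosting with Safe Pairs}\label{sec:safe}

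In the protocol of~\cite{KLMY}, each party publishes an $\eps$-net for its current distribution, and any hypothesis that fits both nets serves as a weak hypothesis. With arbitrary labels, small nets need not exist. We therefore boost a weaker object.

Let $k\ge1$ be an upper bound on the coVC dimension. A pair $(\cA,\cB)$ of subsets of $\Z^k$ is \emph{safe} if $\cat ab$ is realizable for all $a\in\cA$ and $b\in\cB$. Write $S^k$ for the set of $k$-tuples of examples from $S$.

\begin{definition}[Weak protocol]
In a \emph{weak protocol}, Alice also holds a distribution $p$ on $S_a^k$, and Bob holds a distribution $q$ on $S_b^k$. The output is either NON-REALIZABLE, which must then be true of $\cat{S_a}{S_b}$, or a safe pair $(\cA,\cB)$. An execution \emph{succeeds} if it outputs NON-REALIZABLE, or if $p(\cA)\ge0.9$ and $q(\cB)\ge0.9$.
\end{definition}

Figure~\ref{fig:boost} turns a weak protocol into a protocol for the realizability problem. We build four weak protocols of constant cost: from a bound on the clash density, from short proofs, from a proper learner, and from any deterministic protocol that is slightly better than trivial on a single input size. The last one is deterministic, and it is the source of the gap for $D_\cH$.

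\begin{figure}[ht]
\begin{tcolorbox}
\begin{center}{\bf Boosting a weak protocol}\end{center}
\textbf{Input:} Samples $S_a,S_b$ of size at most $n$.

\textbf{Protocol:}
\begin{itemize}
\item If one input is empty, the other party announces the answer.
\item Give weight $1$ to every tuple in $S_a^k$ and in $S_b^k$.
\item Repeat until $t=\lfloor3k\log n\rfloor+1$ calls have succeeded:
\begin{enumerate}
\item Call the weak protocol, with $p$ and $q$ proportional to the weights. If it outputs NON-REALIZABLE, stop with this output.
\item Otherwise it outputs $(\cA,\cB)$. Exchange two bits to find out whether it succeeded.
\item If it did, Alice doubles the weights of her tuples outside $\cA$, and Bob doubles the weights of his tuples outside $\cB$.
\end{enumerate}
\item Output REALIZABLE.
\end{itemize}
\end{tcolorbox}
\caption{From a weak protocol to a protocol for the realizability problem}\label{fig:boost}
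\end{figure}

\subsection{Set Disjointness without a Cube}

A dense clash graph need not contain even a square, so the usual reduction from set disjointness is not available. The information-theoretic \emph{proof} for disjointness still applies, because it looks at one direction at a time.

Fix a vertex $v$ and distribute its blocks at random. For most $i$, a short transcript barely depends on which of the parties holds $v_i$. By the rectangle property, it then barely depends on whether anyone holds $v_i$. Once block $i$ is removed, $v$ and its neighbor $u$ in direction $i$ become the same list. A second use of the rectangle property shows that the protocol does not notice if Alice holds $u_i$ and Bob holds $v_i$. That input is not realizable.

\subsection{From Pairs to Hypotheses}

Low clash density yields a predictor that outputs a family of \emph{pairwise} compatible blocks. A proper learner needs $k$-wise compatibility. To bridge the gap, we run a random realizable sequence for a while and then fork it into two independent continuations. Pairwise compatibility says that the next stretches of the two continuations are probably realizable together. We can therefore treat them as one sequence and fork again.

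This produces many conditionally independent examples that are jointly realizable with high probability. If a typical posterior distribution were far from realizable, these examples would violate a colorful Helly theorem, which we also derive from low clash density.

\subsection{Intersecting Polygons}

The planar lower bound of~\cite{KLMY} places many small copies of an instance along a convex curve. Alice holds her part of every copy, Bob holds his part of one, and the roles alternate down the recursion. The number of points grows exponentially with the depth, so the resulting bound is only logarithmic.

We use half-planes in place of points, and we bundle them into $n$ polygons by \emph{colors}. The input size is then $n$ at any depth. For each color we include copies in which that color is absent. When Alice sends the polygon of color $j$, the adversary moves into a copy that does not use color $j$. Each transmitted polygon thus uses up just one color. Later polygons could still leak information through the other copies, and we use the Hales--Jewett theorem to prevent this. The adversary has to see $j$ before choosing the copy, which is why a random choice defeats it.

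\section{Discussion and Future Research}

\subsection{When is $\p=\np\cap\conp$?}

The following table summarizes the situation in the model where examples can be sent.
\begin{center}
\begin{tabular}{ll}
\toprule
Realizability, finitely many labels & $\p=\zpp=\bpp=\np\cap\conp$\\
Realizability, arbitrary labels & $\p\subsetneq\zpp=\bpp=\np\cap\conp$\\
All total functions & $\np\cap\conp\not\subseteq\bpp$\\
\bottomrule
\end{tabular}
\end{center}
For the first row, condition (iii) bounds the Natarajan dimension, by Example~\ref{ex:cube}. For finite $\Y$, the error sets of the hypotheses then have finite VC dimension~\cite{BCHL}. So small $\eps$-nets exist~\cite{HW}, and the deterministic protocol of~\cite{KLMY} applies. The other two rows do not contradict~\cite{AUY}, since the examples in our hard instances take very many bits to describe.

\subsection{Comparison with Other Dimensions}\label{sec:dims}

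One might expect the multiclass theorem to come from replacing the VC dimension by the DS dimension. However, every class $\cH_\cF$ can be learned improperly with a single mistake: predict $\star$ until another label appears. One might then expect hardness always to come from a copy of set disjointness. The next example rules out both guesses. It uses the complexes that separate the Natarajan dimension from the DS dimension in~\cite{BCDMY}.

\begin{example}
Januszkiewicz and \'Swi\k{a}tkowski~\cite{JS} constructed finite simplicial complexes of arbitrarily large dimension $n-1$ with the following properties. Every facet has $n$ vertices, and every face with $n-1$ vertices lies in exactly two facets. Every clique of the $1$-skeleton is a face, and the $1$-skeleton has no induced $4$-cycle.

Take a disjoint union of such complexes. Let $\Omega$ be its set of facets, and let $\cF$ contain, for each vertex, the set of facets through it. Then $\cH_\cF$ has coVC dimension at most $2$. Ordered facets form a clash graph, in which the edge in direction $i$ replaces the $i$'th vertex by the only alternative. Hence $\mu_{\cH_\cF}(n)=n$ infinitely often, and $\cH_\cF$ is in case (c).

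On the other hand, there are no samples $\alpha_1,\beta_1,\alpha_2,\beta_2$ such that $\cat{\alpha_1}{\beta_1}$ and $\cat{\alpha_2}{\beta_2}$ are non-realizable while the other four pairs are realizable. Indeed, a label $\omega\ne\star$ in one of the two pairs would make $h_\omega$ consistent with the other pair. If all labels are $\star$, we get an induced $4$-cycle. So the coordinatewise reduction from set disjointness fails already for two bits.
\end{example}

\subsection{Open Questions}

\paragraph{A combinatorial characterization of $\p$.}
The clash density separates cases (a) and (b) from case (c). Is there a comparably simple parameter that separates (a) from (b)?

\paragraph{Quantitative bounds.}
Our proof that (iii) implies (iv) gives a very large sample complexity. Is there a polynomial relation between the two conditions? Is a sublinear clash density always bounded?

\paragraph{Polygons with few sides.}
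The Hales--Jewett theorem makes the polygons in Theorem~\ref{thm:sep} enormous. How many sides are needed for a linear lower bound?

\begin{thebibliography}{KLMY19}

\bibitem[ADD$^+$25]{ADDST} J.~Asilis, S.~Devic, S.~Dughmi, V.~Sharan, and S.-H. Teng. Proper learnability and the role of unlabeled data. arXiv:2502.10359, 2025.

\bibitem[AKZ19]{AKZ} S.~Assadi, N.~Karpov, and Q.~Zhang. Distributed and streaming linear programming in low dimensions. In \emph{PODS}, 2019.

\bibitem[AUY83]{AUY} A.~V. Aho, J.~D. Ullman, and M.~Yannakakis. On notions of information transfer in VLSI circuits. In \emph{STOC}, 1983.

\bibitem[BBFM12]{BBFM} M.-F. Balcan, A.~Blum, S.~Fine, and Y.~Mansour. Distributed learning, communication complexity and privacy. In \emph{COLT}, 2012.

\bibitem[BCD$^+$22]{BCDMY} N.~Brukhim, D.~Carmon, I.~Dinur, S.~Moran, and A.~Yehudayoff. A characterization of multiclass learnability. In \emph{FOCS}, 2022.

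\bibitem[BCHL95]{BCHL} S.~Ben-David, N.~Cesa-Bianchi, D.~Haussler, and P.~M. Long. Characterizations of learnability for classes of $\{0,\dots,n\}$-valued functions. \emph{J. Comput. Syst. Sci.}, 50(1), 1995.

\bibitem[BHMZ20]{BHMZ} O.~Bousquet, S.~Hanneke, S.~Moran, and N.~Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. In \emph{COLT}, 2020.

\bibitem[BJKS04]{BJKS} Z.~Bar-Yossef, T.~S. Jayram, R.~Kumar, and D.~Sivakumar. An information statistics approach to data stream and communication complexity. \emph{J. Comput. Syst. Sci.}, 68(4), 2004.

\bibitem[BKMS19]{BKMS} M.~Braverman, G.~Kol, S.~Moran, and R.~R. Saxena. Convex set disjointness, distributed learning of halfspaces, and LP feasibility. arXiv:1909.03547, 2019.

\bibitem[Che26]{Che} A.~Chernikov. Proper sample compression schemes for VC classes. arXiv:2611.40502, 2026.

\bibitem[Cla95]{Cla} K.~L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{J. ACM}, 42(2), 1995.

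\bibitem[CM96]{CM} B.~Chazelle and J.~Matou\v{s}ek. On linear-time deterministic algorithms for optimization problems in fixed dimension. \emph{J. Algorithms}, 21(3), 1996.

\bibitem[DPSV12]{DPSV} H.~Daum\'e III, J.~M. Phillips, A.~Saha, and S.~Venkatasubramanian. Efficient protocols for distributed classification and optimization. In \emph{ALT}, 2012.

\bibitem[DS14]{DS} A.~Daniely and S.~Shalev-Shwartz. Optimal learners for multiclass problems. In \emph{COLT}, 2014.

\bibitem[HJ63]{HJ} A.~W. Hales and R.~I. Jewett. Regularity and positional games. \emph{Trans. Amer. Math. Soc.}, 106, 1963.

\bibitem[HLW94]{HLW} D.~Haussler, N.~Littlestone, and M.~K. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. \emph{Inf. Comput.}, 115(2), 1994.

\bibitem[Hol20]{Hol} A.~F. Holmsen. Large cliques in hypergraphs with forbidden substructures. \emph{Combinatorica}, 40, 2020.

\bibitem[HW87]{HW} D.~Haussler and E.~Welzl. $\eps$-nets and simplex range queries. \emph{Discrete Comput. Geom.}, 2, 1987.

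\bibitem[J\'S03]{JS} T.~Januszkiewicz and J.~\'Swi\k{a}tkowski. Hyperbolic Coxeter groups of large dimension. \emph{Comment. Math. Helv.}, 78, 2003.

\bibitem[KLMY19]{KLMY} D.~M. Kane, R.~Livni, S.~Moran, and A.~Yehudayoff. On communication complexity of classification problems. In \emph{COLT}, 2019. arXiv:1711.05893.

\bibitem[LW86]{LW} N.~Littlestone and M.~K. Warmuth. Relating data compression and learnability. Manuscript, 1986.

\bibitem[VWW20]{VWW} S.~S. Vempala, R.~Wang, and D.~P. Woodruff. The communication complexity of optimization. In \emph{SODA}, 2020.

\bibitem[Yao79]{Yao} A.~C.-C. Yao. Some complexity questions related to distributive computing. In \emph{STOC}, 1979.

\end{thebibliography}

\appendix

\section{Technical Background}

\paragraph{Hellinger distance.}
For distributions $P,P'$ on a finite set, let $\hel(P,P')^2=1-\sum_\tau\sqrt{P(\tau)P'(\tau)}$. We use three standard facts; see~\cite{BJKS}.
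\begin{itemize}
\item[(H1)] $\hel$ is a metric, and the total variation distance is at most $\sqrt2\,\hel$.
\item[(H2)] If $Y$ is a uniform bit and $\Pi$ has law $P_y$ given $Y=y$, then $I(Y;\Pi)\ge\hel(P_0,P_1)^2$.
\item[(H3)] If $P_{\alpha\beta}(\tau)=f(\alpha,\tau)g(\beta,\tau)$ for all $\alpha,\beta,\tau$, then $\hel(P_{\alpha\beta},P_{\alpha'\beta'})=\hel(P_{\alpha\beta'},P_{\alpha'\beta})$.
\end{itemize}

\paragraph{The Hales--Jewett theorem~\cite{HJ}.}
For every finite alphabet $\Sigma$ and integer $c$ there is an $M$ with the following property. For every map $\chi:\Sigma^M\to[c]$, there are a nonempty set $E\subseteq[M]$ and a choice of letters for the positions outside $E$, such that $\chi$ is constant on the $|\Sigma|$ words obtained by writing one common letter in all positions of $E$.

\section{Protocols: Proofs}

In this appendix $k\ge1$ is a finite upper bound on the coVC dimension, and $\mu=\mu_\cH$.

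\subsection{Boosting}

\begin{lemma}\label{lem:boost}
Whenever the protocol in Figure~\ref{fig:boost} stops, its output is correct. Hence a private-coin weak protocol of cost $c\ge1$ that always succeeds with probability at least $\gamma$ gives $R^0_\cH(n)=O(\gamma^{-1}ck\log n)$. A deterministic weak protocol of cost $c\ge 1$ that always succeeds gives $D_\cH(n)=O(ck\log n)$.
\end{lemma}

\begin{proof}
Only the output REALIZABLE needs an argument. Each successful call multiplies a party's total weight by at most $1.1<2^{1/6}$. After $t$ of them, the total is at most $n^k\cdot1.1^t<2^{t/3}2^{t/6}=2^{t/2}$. So every tuple was doubled fewer than $t/2$ times. It follows that for all $a\in S_a^k$ and $b\in S_b^k$, some successful call had both $a\in\cA$ and $b\in\cB$. By safety, $\cat ab$ is realizable. Any $k$ examples of the input are contained in some $\cat ab$, so the input is realizable. The expected number of calls is at most $t/\gamma$.
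\end{proof}

\subsection{A Weak Protocol from Low Clash Density}

The next lemma plays the role of an orientation of the one-inclusion graph~\cite{HLW}.

\begin{lemma}\label{lem:orient}
Let $m,s\ge1$, and let $V$ be the set of realizable lists in $(\Z^s)^m$. There is a map $O:V\to2^{[m]}$ such that $|O(v)|\le\mu(ms)$ for all $v$, and $i\in O(u)\cup O(v)$ whenever $u$ and $v$ clash in direction $i$.
\end{lemma}

\begin{proof}
Each requirement involves at most two lists, and $O(v)$ has finitely many possible values. By Tychonoff's theorem, it suffices to treat a finite nonempty subset $V'\subseteq V$. Consider the linear program that minimizes $\lambda$ over $w\ge0$, subject to
\[
w(u,i)+w(v,i)\ge1\ \text{ for every clash $\{u,v\}\subseteq V'$ in direction $i$},\qquad \sum_iw(v,i)\le\lambda\ \text{ for every $v\in V'$}.
\]
Its dual has a variable $y_e\ge0$ for every clash and a variable $\pi_v\ge0$ for every list. It maximizes $\sum_ey_e$, subject to
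\[
\sum_v\pi_v=1,\qquad\sum_{e\ni v,\ e\text{ has direction }i}y_e\le\pi_v\ \text{ for all $v$ and $i$}.
\]
Let $\lambda$ be the common optimum. Take a rational optimal dual solution, with common denominator $N$. Make $N\pi_v$ copies of each $v$. For each clash $e=\{u,v\}$, draw $Ny_e$ edges between copies of $u$ and copies of $v$. The dual constraints let us do this so that each copy is used at most once in each direction. The result is a clash graph with $N$ vertices and $N\lambda$ edges, so $2\lambda\le\mu(ms)$.

Now take an optimal $w$ and put $O(v)=\{i:w(v,i)\ge1/2\}$. Then $|O(v)|\le2\lambda$, and every clash is covered.
\end{proof}

A random sequence is \emph{exchangeable} if its law is invariant under permutations of its entries.

\begin{lemma}[Pairwise prediction]\label{lem:predict}
Suppose that $\mu(ms)\le\eps m$. To every $i\in[m]$ and all blocks $B_1,\dots,B_{m-1}\in\Z^s$ one can assign a family $\cG_i(B_1,\dots,B_{m-1})\subseteq\Z^s$ such that the following hold.
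\begin{enumerate}
\item Any two members of a family, equal or not, are jointly realizable.
\item If $(B_1,\dots,B_m)$ is exchangeable and $i$ is uniform and independent of it, then
\[
\Pr[B_m\notin\cG_i(B_1,\dots,B_{m-1})]\le\eps+\Pr[(B_1,\dots,B_m)\text{ is not realizable}].
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Take $O$ from Lemma~\ref{lem:orient}. For a block $b$, let $v^b$ be the list obtained by inserting $b$ into $(B_1,\dots,B_{m-1})$ at position $i$. Put $b$ in the family if $v^b$ is realizable and $i\notin O(v^b)$. For two members $b,b'$, the lists $v^b$ and $v^{b'}$ are realizable, agree outside position $i$, and do not clash. This gives the first item.

For every fixed $i$, the list $v^{B_m}$ has the same law as $B=(B_1,\dots,B_m)$. When $B$ is realizable, a uniform $i$ lies in $O(B)$ with probability at most $\eps$. This gives the second item.
\end{proof}

\begin{lemma}\label{lem:weakmu}
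If $\mu(2km)\le m/40$, then there is a private-coin weak protocol of cost $O(km)$ that succeeds with probability at least $1/40$.
\end{lemma}

\begin{proof}
Alice publishes independent $a_1,\dots,a_m\sim p$ and a uniform $i\in[m]$. Bob publishes independent $b_1,\dots,b_m\sim q$. Let $B_j=\cat{a_j}{b_j}$. Let $\cG=\cG_i(B_1,\dots,B_{m-1})$ be given by Lemma~\ref{lem:predict} with $s=2k$. If the published sample is not realizable, output NON-REALIZABLE. Otherwise output $(\cA,\cB)$, where $\cA$ and $\cB$ consist of the first and the second halves of the members of $\cG$. This pair is safe.

If the published sample is non-realizable with probability at least $1/40$, we are done. Otherwise $\E[1-(p\times q)(\cG)]\le1/20$. By Markov's inequality, $(p\times q)(\cG)\ge0.9$ with probability at least $1/2$. In that event the execution succeeds, because $\cG\subseteq\cA\times\cB$.
\end{proof}

\subsection{A Weak Protocol from Short Proofs}

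This construction uses the generalization argument for sample compression~\cite{LW}.

\begin{lemma}\label{lem:weaknp}
Suppose that, for some $N$, the number $t=N^{np}_\cH(kN)$ satisfies $(2kN+3)^t\,0.9^{N-t}\le1/4$. Then there is a private-coin weak protocol of cost $2kN$ that succeeds with probability at least $1/2$.
\end{lemma}

\begin{proof}
For a proof $P$, let $\cA_P$ be the union of the sets $S^k$ over all samples $S$ of size at most $kN$ such that $A(S,P)$ accepts. Define $\cB_P$ in the same way from Bob's predicate. No proof of a non-realizable input is accepted by both predicates, so $(\cA_P,\cB_P)$ is safe.

Alice publishes $N$ independent tuples from $p$, and Bob publishes $N$ from $q$. If the published sample is not realizable, they output NON-REALIZABLE. Otherwise it has a proof $P$ of length at most $t$. They pick one by a fixed rule and output $(\cA_P,\cB_P)$. All of Alice's published tuples lie in $\cA_P$, and all of Bob's lie in $\cB_P$.

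The proof is described by a \emph{pattern} of at most $t$ symbols, each of which is a bit or one of the $2kN$ published positions. There are at most $(2kN+3)^t$ patterns. Fix a pattern, and condition on the at most $t$ tuples that it points to. This determines $P$. If $p(\cA_P)<0.9$, then Alice's remaining tuples all lie in $\cA_P$ with probability at most $0.9^{N-t}$. The same holds for Bob. By a union bound, the failure probability is at most $1/2$.
\end{proof}

\subsection{A Weak Protocol from a Deterministic Protocol}

\begin{lemma}\label{lem:weakdet}
Suppose that, for some $N\ge1$, the number $t=D_\cH(kN)$ satisfies $(kN+2)^t\,0.9^{N-t}\le1$. Then there is a deterministic weak protocol of cost at most $t$ that always succeeds.
\end{lemma}

\begin{proof}
The assumption implies $t<N$. Let $\Pi$ be a deterministic protocol of cost $t$ for inputs of size at most $kN$. The parties run $\Pi$ on virtual inputs, to which they commit only gradually.

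Alice keeps a set $I\subseteq[N]$ and a set $\cS\subseteq\mathrm{supp}(p)^N$. We view the members of $\cS$ as samples of size $kN$. They all agree on the tuples indexed by $I$, and they are all consistent with her messages so far. The \emph{weight} of $(\cS,I)$ is
\[
\rho(\cS,I)=\sum_{(a_1,\dots,a_N)\in\cS}\ \prod_{j\notin I}p(a_j).
\]
Initially $I=\emptyset$ and $\cS=\mathrm{supp}(p)^N$, so the weight is $1$.

When it is her turn, Alice splits $\cS$ into $kN+2$ parts according to what $\Pi$ would send: the bit $0$, the bit $1$, or an example whose first occurrence is at a given position. She replaces $\cS$ by the heaviest part. Suppose that this part corresponds to a position inside a tuple $j\notin I$. Since
\[
\rho(\cS,I)=\sum_cp(c)\,\rho\bigl(\{a\in\cS:a_j=c\},\,I\cup\{j\}\bigr),
\]
she can fix the value of $a_j$ and add $j$ to $I$ without decreasing the weight. In every case, all remaining members of $\cS$ now prescribe the same message. It is a bit or an example of $S_a$, and she sends it. Bob acts in the same way with $q$.

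At the end, each party has $|I|\le t$ and weight at least $(kN+2)^{-t}>0$. In particular, some pair of virtual inputs produces the transcript. If $\Pi$ outputs NON-REALIZABLE, then this pair is non-realizable, and so is $\cat{S_a}{S_b}$.

Otherwise, let $\cA$ be the union of the sets $S^k$ over \emph{all} inputs $S$ of size at most $kN$ that are consistent with Alice's messages in the transcript. Define $\cB$ similarly. These sets depend only on the transcript. They form a safe pair, since any two such inputs produce the transcript and $\Pi$ is correct. Finally, $\cS\subseteq\cA^N$, so
\[
0.9^{N-t}\le(kN+2)^{-t}\le\rho(\cS,I)\le p(\cA)^{N-|I|}\le p(\cA)^{N-t}.
\]
Hence $p(\cA)\ge0.9$, and likewise $q(\cB)\ge0.9$.
\end{proof}

\section{Lower Bound from the Clash Density}\label{app:lb}

Theorem~\ref{thm:lb} follows from the next lemma by taking a supremum over $G$.

\begin{lemma}\label{lem:lb}
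Let $G$ be a clash graph whose lists have size at most $n$, and let $W$ be the finite set of examples that appear in it. Suppose that a public-coin protocol of cost $T$ decides realizability, with error at most $1/3$, for all pairs of samples from $W$ of size at most $n$. Then the average degree of $G$ is at most $1152\,T\log(n+2)$.
\end{lemma}

\begin{proof}
Since $W$ is finite, we may assume that the public coins take finitely many values. Let $\Pi$ denote the coins together with the transcript. Let $m$ be the number of blocks, and write $v_j$ for the $j$'th block of the list at a vertex $v$.

Fix a vertex $v$. Draw $Q\in\{\text{Alice},\text{Bob}\}^m$ and $Y\in\{0,1\}^m$ uniformly and independently. Give the block $v_j$ to the party $Q_j$, and give it also to the other party if $Y_j=1$. Each party concatenates its blocks in order. At most $n$ different examples can be sent. So for fixed coins the transcript takes at most $(n+2)^T$ values. The $Y_i$ are independent of each other, of $Q$, and of the coins. Therefore
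\begin{equation}\label{eq:info}
\sum_{i=1}^mI(Y_i;\Pi\mid Q)\le I(Y;\Pi\mid Q)\le T\log(n+2).
\end{equation}

Now fix $i$ and a value $r$ of $(Q_j)_{j\ne i}$. For blocks $\alpha$ and $\beta$, let $\Pi_{\alpha,\beta}$ be the law of $\Pi$ when Alice gets $\alpha$ and Bob gets $\beta$ in position $i$, and the other positions are distributed as above. This law depends on $v$ only through the blocks $v_j$ with $j\ne i$. The two inputs depend on disjoint sets of the $Y_j$. So by the rectangle property of protocols, $\Pi_{\alpha,\beta}$ has the product form required in (H3). Put
\[
\Delta(v,i,r)=\hel(\Pi_{v_i,v_i},\Pi_{v_i,\emptyset})+\hel(\Pi_{v_i,v_i},\Pi_{\emptyset,v_i}).
\]
By (H2), $I(Y_i;\Pi\mid Q)$ is at least the expectation over $r$ of the mean of the squares of these two distances. That mean is at least $\Delta(v,i,r)^2/4$. So \eqref{eq:info} gives
\begin{equation}\label{eq:delta}
\sum_{i=1}^m\E_r\,\Delta(v,i,r)^2\le4T\log(n+2).
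\end{equation}
By (H3) and the triangle inequality,
$\hel(\Pi_{v_i,v_i},\Pi_{\emptyset,\emptyset})=\hel(\Pi_{v_i,\emptyset},\Pi_{\emptyset,v_i})\le\Delta(v,i,r)$.
Hence both $\Pi_{v_i,\emptyset}$ and $\Pi_{\emptyset,v_i}$ are within distance $2\Delta(v,i,r)$ of $\Pi_{\emptyset,\emptyset}$.

Let $\{u,v\}$ be an edge in direction $i$. Its two ends define the same laws $\Pi_{\alpha,\beta}$. Using (H3) once more,
\[
\hel(\Pi_{u_i,v_i},\Pi_{\emptyset,\emptyset})=\hel(\Pi_{u_i,\emptyset},\Pi_{\emptyset,v_i})\le2\Delta(u,i,r)+2\Delta(v,i,r).
\]
Each block $j\ne i$ is always held by at least one party. So the inputs behind $\Pi_{u_i,v_i}$ are never realizable, while those behind $\Pi_{\emptyset,\emptyset}$ always are. In both cases each party holds at most $n$ examples. The two laws are therefore at total variation distance at least $1/3$. By (H1),
\[
\tfrac1{18}\le\hel(\Pi_{u_i,v_i},\Pi_{\emptyset,\emptyset})^2\le8\bigl(\Delta(u,i,r)^2+\Delta(v,i,r)^2\bigr).
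\]
Average over $r$ and sum over the edges. Each pair $(v,i)$ occurs at most once, so \eqref{eq:delta} yields $|E(G)|/144\le4|V(G)|\,T\log(n+2)$.
\end{proof}

\section{Proper Learning: Proofs}

In this appendix we assume that $\mu(n)=o(n)$. By Example~\ref{ex:star}, the coVC dimension has a finite upper bound $k\ge1$. Also, for all $s\ge1$ and $\eps>0$ there is an $m$ with $\mu(ms)\le\eps m$.

\subsection{A Colorful Helly Theorem}

\begin{lemma}\label{lem:colorful}
There is an integer $L$ with the following property. For all non-realizable sets $\tau_1,\dots,\tau_L$, each of size at most $k$, some sample $(z_1,\dots,z_L)\in\tau_1\times\dots\times\tau_L$ is non-realizable.
\end{lemma}

\begin{proof}
Fix $m$ with $\mu(mk)<m$, and let $L=m^{\lceil\log k\rceil}$. A \emph{$j$-selection} from an indexed collection of sets is a sample formed by taking at most $j$ examples from each set.

Suppose that all $j$-selections from a collection are realizable, and split the collection into $m$ groups of equal size. We claim that in some group all $2j$-selections are realizable. If not, each group $i$ has a non-realizable $2j$-selection, which we may take to have at most $k$ examples. Split it into two $j$-selections $\alpha_i$ and $\beta_i$. Every list in $\prod_{i\le m}\{\alpha_i,\beta_i\}$ is a $j$-selection, and so is realizable. Two such lists that differ in exactly one block clash. Hence $\mu(mk)\ge m$, a contradiction.

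If the lemma fails, then all $1$-selections from $\tau_1,\dots,\tau_L$ are realizable. Applying the claim $\lceil\log k\rceil$ times leaves a single $\tau_b$ all of whose $k$-selections are realizable. But $\tau_b$ itself is one of them.
\end{proof}

Colorful Helly theorems are known to imply fractional ones~\cite{Hol}. We need only the following simple version. Call a distribution $\nu$ \emph{$\eta$-bad} if $L_\nu(h)>\eta$ for all $h\in\cH$.

\begin{lemma}\label{lem:fractional}
Let $\nu_1,\dots,\nu_L$ be $\eta$-bad, and draw $z_b\sim\nu_b$ independently. Then $(z_1,\dots,z_L)$ is non-realizable with probability at least $(\eta/k)^L$.
\end{lemma}

\begin{proof}
Fix $b$. Assign weights $\lambda_b(\tau)\ge0$ to the non-realizable sets $\tau\subseteq\mathrm{supp}(\nu_b)$ of size at most $k$. Choose them to maximize the total weight, subject to $\sum_{\tau\ni z}\lambda_b(\tau)\le\nu_b(z)$ for all $z$. The examples with a strict inequality contain no such $\tau$, since otherwise its weight could be increased. So some $h\in\cH$ is consistent with all of them. The other examples have total mass at most $k\sum_\tau\lambda_b(\tau)$. As $L_{\nu_b}(h)>\eta$, we get $\sum_\tau\lambda_b(\tau)>\eta/k$.

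Summing over non-realizable samples $z=(z_1,\dots,z_L)$, and using Lemma~\ref{lem:colorful} in the second step,
\[
\sum_z\prod_b\nu_b(z_b)\ \ge\ \sum_z\prod_b\sum_{\tau_b\ni z_b}\lambda_b(\tau_b)\ \ge\sum_{\tau_1,\dots,\tau_L}\prod_b\lambda_b(\tau_b)\ \ge\ (\eta/k)^L.\qedhere
\]
\end{proof}

\subsection{Forking}

Let $X=(X_1,\dots,X_M)$ be a random sample, and write $X_{\le t}$ for its first $t$ entries. Let $X^1,\dots,X^r$ be jointly distributed, each with the law of $X$. We say that these copies are \emph{free after time $t$} if the following holds. Conditioned on all the prefixes $X^1_{\le t},\dots,X^r_{\le t}$, the copies are independent, and $X^b$ has the law of $X$ given $X_{\le t}=X^b_{\le t}$. Copies that are free after time $t$ are also free after every later time.

\begin{lemma}\label{lem:fork}
For all $\ell\ge0$, $s\ge1$ and $\delta>0$ there is an integer $t$ with the following property. Let $M\ge t+s$, and let $X=(X_1,\dots,X_M)$ be exchangeable and always realizable. Then there are $2^\ell$ copies of $X$ that are free after time $t$, and whose entries in positions $t+1,\dots,t+s$ are all realizable together with probability at least $1-\delta$.
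\end{lemma}

\begin{proof}
We use induction on $\ell$. For $\ell=0$ take $t=0$.

To pass from $\ell$ to $\ell+1$, choose $m$ with $\mu(m2^\ell s)\le\delta m/4$. Let $t_0$ be given by the induction hypothesis for $(\ell,ms,\delta/4)$, and put $t=t_0+(m-1)s$. Since $M\ge t+s=t_0+ms$, the hypothesis provides $2^\ell$ copies that are free after time $t_0$.

For $j\in[m]$, let $B_j$ be the block of $2^\ell s$ examples formed by the entries of all copies in positions $t_0+(j-1)s+1,\dots,t_0+js$. Given the prefixes of length $t_0$, the copies are independent, and each of them is exchangeable in its remaining positions. Hence $(B_1,\dots,B_m)$ is exchangeable. It is realizable with probability at least $1-\delta/4$.

Give each copy a twin. The twin has the same first $t$ entries, and its remaining entries are drawn afresh from the law of $X$ given this prefix. The resulting $2^{\ell+1}$ copies are free after time $t$. Let $B'_m$ be the block formed by the twins in positions $t+1,\dots,t+s$. Then $(B_1,\dots,B_{m-1},B'_m)$ has the same law as $(B_1,\dots,B_m)$.

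Draw a uniform $i\in[m]$. By Lemma~\ref{lem:predict}, each of $B_m$ and $B'_m$ lies outside $\cG_i(B_1,\dots,B_{m-1})$ with probability at most $\delta/2$. So with probability at least $1-\delta$ both lie in this family, and then they are jointly realizable.
\end{proof}

\subsection{The Learner}

\begin{lemma}\label{lem:proper}
If $\mu(n)=o(n)$, then $\cH$ is properly PAC learnable on finite sets.
\end{lemma}

\begin{proof}
Let $0<\eps<1$, and put $\eta=\eps/2$ and $\theta=(\eta/k)^L$. Choose $\ell$ with $2^\ell\eta/2\ge L$. Let $t$ be given by Lemma~\ref{lem:fork} for $\ell$, $s=1$ and $\delta=\eta\theta/4$. We show that $t$ examples suffice for every finite $W\subseteq\Z$.

Let $X\in W^{t+1}$ be exchangeable and always realizable. Let $\nu$ be the conditional law of $X_{t+1}$ given $X_{\le t}$. We claim that
\begin{equation}\label{eq:bad}
\Pr[\nu\text{ is $\eta$-bad}]\le\eta.
\end{equation}
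Suppose not, and take the $2^\ell$ copies from Lemma~\ref{lem:fork}. Given their prefixes, their last entries are independent, with laws $\nu_1,\dots,\nu_{2^\ell}$. Each $\nu_b$ is distributed like $\nu$, so the expected fraction of $\eta$-bad laws exceeds $\eta$. With probability at least $\eta/2$ this fraction is at least $\eta/2$, and then at least $L$ of the laws are $\eta$-bad. By Lemma~\ref{lem:fractional}, the last entries are non-realizable with probability at least $\eta\theta/2>\delta$. This contradicts Lemma~\ref{lem:fork} and proves \eqref{eq:bad}.

Let $g(X_{\le t})$ be a hypothesis with $L_\nu\le\eta$ if there is one, and any member of $\cH$ otherwise. By \eqref{eq:bad}, it errs on $X_{t+1}$ with probability at most $2\eta=\eps$.

Now consider the following game. The learner picks a map $g:W^t\to\cH$, and the adversary picks a realizable sample in $W^{t+1}$. The sample is permuted at random, and the learner loses if the hypothesis computed from the first $t$ entries errs on the last one. The game is finite, since all that matters is which examples of $W$ a hypothesis fits. Every mixed strategy of the adversary gives an exchangeable $X$, and so has a response that loses with probability at most $\eps$. By the minimax theorem, one randomized map loses with probability at most $\eps$ against all strategies. Apply this to $t+1$ independent draws from a distribution whose support is a realizable subset of $W$.
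\end{proof}

\section{Characterization and Trichotomy: Proofs}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:char}}

\paragraph{(v) $\Rightarrow$ (i).}
Stop the protocol after three times its expected cost, and apply Markov's inequality.

\paragraph{(i) $\Rightarrow$ (iii).}
This follows from Theorem~\ref{thm:lb}.

\paragraph{(iii) $\Rightarrow$ (v).}
The coVC dimension is finite by Example~\ref{ex:star}. The assumption of Lemma~\ref{lem:weakmu} holds for large $m$. Apply Lemma~\ref{lem:boost}.

\paragraph{(v) $\Rightarrow$ (ii).}
Every input has a transcript of length $O(\log n)$ that occurs with positive probability. Use it as the proof. A party accepts if the transcript has the claimed output, and if that party would send its own messages in it with positive probability. The coins are private, so a transcript that both parties accept occurs with positive probability. Its output is therefore correct.

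\paragraph{(ii) $\Rightarrow$ (v).}
We first bound the coVC dimension, essentially as in~\cite{KLMY}. Let $S$ be a minimal non-realizable set of size $n$, and consider the $2^n$ non-realizable inputs $(I,S\setminus I)$ for $I\subseteq S$. If $I\ne I'$, then one of $(I,S\setminus I')$ and $(I',S\setminus I)$ misses an example and is realizable. So these inputs need distinct proofs of non-realizability. There are at most $(n+3)^t$ proofs of length at most $t$ with examples from $S$. Hence $N^{conp}_\cH(n)\ge n/\log(n+3)$. Since $\cH\in\conp$, this bounds $n$.

Since $\cH\in\np$, the assumption of Lemma~\ref{lem:weaknp} holds for large $N$. Apply Lemma~\ref{lem:boost}.

\paragraph{(iii) $\Rightarrow$ (iv).}
This follows from Example~\ref{ex:star} and Lemma~\ref{lem:proper}.

\paragraph{(iv) $\Rightarrow$ (iii).}
Let $k\ge1$ bound the coVC dimension, and let $m$ be the sample size for $\eps=1/(40k)$. Fix a finite $W$. We describe a public-coin weak protocol for inputs from $W$.

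Let $\nu$ be the law of a uniformly chosen entry of $\cat ab$, where $a\sim p$ and $b\sim q$. The parties publish $m$ independent draws from $\nu$, using public coins to decide who makes each draw. They run the learner for $W$ with public coins and obtain $h\in\cH$. They output the safe pair in which $\cA=\cB$ is the set of $k$-tuples consistent with $h$. A union bound gives
\[
(1-p(\cA))+(1-q(\cB))\le2kL_\nu(h).
\]
On a realizable input, the right side has expectation at most $1/20$. So each call succeeds with probability at least $1/2$.

Run the protocol in Figure~\ref{fig:boost}, and output NON-REALIZABLE if it has not stopped after $6t$ calls. By Lemma~\ref{lem:boost}, this never errs on non-realizable inputs. By Markov's inequality, it errs with probability at most $1/3$ on realizable ones. Its cost is $O((m+1)k\log n)$, independently of $W$. Applying Lemma~\ref{lem:lb} to every clash graph gives $\mu_\cH(n)=O(\log^2n)$. \qed

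\subsection{Proof of Theorem~\ref{thm:tri}}

The three cases exclude one another, since $R_\cH=O(R^0_\cH)$ and $R_\cH\le D_\cH$. If $\mu_\cH(n)$ is not $o(n)$, then (c) holds by Theorem~\ref{thm:lb}. Otherwise, Theorem~\ref{thm:char} gives $R^0_\cH(n)=O(\log n)$ and a finite bound $k\ge1$ on the coVC dimension.

If some $N$ satisfies the assumption of Lemma~\ref{lem:weakdet}, then (a) holds by Lemma~\ref{lem:boost}. If none does, then for every $N$ the number $t=D_\cH(kN)$ satisfies $t\log(kN+2)>(N-t)\log(10/9)$. Hence $D_\cH(n)\ge D_\cH(k\lfloor n/k\rfloor)=\Omega(n/\log n)$, and (b) holds. \qed

\section{Separations: Proofs}\label{app:sep}

\subsection{Proof of Theorem~\ref{thm:sep}}

\subsubsection*{Upper bounds}

A nonempty polygon has a unique point nearest to the origin. This point is the origin, a vertex, or the foot of the perpendicular to a rational line, so it is rational. Thus a sample whose labels are all $\star$ is realizable exactly when its polygons have a common point in $\R^2$.

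Consider a non-realizable input. If all labels are $\star$, then by Helly's theorem at most three examples are already non-realizable. If some example has a label $\omega\ne\star$, take it together with an example on which $h_\omega$ errs. The proof lists Alice's share of these examples, a separating bit, and Bob's share. Each party checks that it holds its share and that the listed examples are non-realizable. So $N^{conp}_\cH(n)\le4$.

A proof of realizability names a point $\omega$, and each party checks that $h_\omega$ fits its own input. An example with a label $\omega\ne\star$ names $\omega$. A list of polygons with a common point names the point of their intersection that is nearest to the origin. Suppose that the input is realizable with all labels $\star$, and let $\omega$ be the nearest point of the whole intersection. If $\omega=0$, the empty proof names it. Otherwise, apply Helly's theorem to the polygons together with the open disc of radius $\|\omega\|$ around the origin. It gives at most two polygons whose intersection misses the disc, and these name $\omega$. So $N^{np}_\cH(n)\le2$.

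Theorem~\ref{thm:char} now gives $R^0_\cH(n)=O(\log n)$.

\subsubsection*{Lower bound}

Fix $n$, and call the elements of $[n]$ \emph{colors}. A polygon is \emph{upper} if it is an intersection of half-planes $\{y\ge ax+b\}$, and \emph{lower} if it is an intersection of half-planes $\{y\le ax+b\}$. The whole plane is both upper and lower.

A \emph{puzzle} is a pair $(U,V)$ of finite nonempty sets, where $U$ consists of $n$-tuples of upper polygons and $V$ consists of $n$-tuples of lower polygons. It is \emph{supported on} $J\subseteq[n]$ if every polygon whose color is outside $J$ is the whole plane. One player gets $u\in U$ and the other gets $v\in V$. They must decide whether $u$ and $v$ \emph{meet}, that is, whether $\bigcap_j(u_j\cap v_j)\ne\emptyset$.

A \emph{$(t,c)$-protocol} is a correct deterministic protocol with exactly $t$ messages, sent alternately, starting with the holder of $u$. A message is either a bit, or a color $j$ together with the speaker's polygon of color $j$. Every execution must send fewer than $c$ polygons.

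\begin{lemma}\label{lem:puzzle}
For every $t\ge0$ and every nonempty $J\subseteq[n]$, some puzzle supported on $J$ has no $(t,|J|)$-protocol.
\end{lemma}

The lemma implies the theorem. Suppose that a deterministic protocol for $\Hpoly$ has cost $T$ and always sends fewer than $n$ examples. Label all polygons by $\star$, and insert dummy bits so that the speakers alternate. This gives a $(2T,n)$-protocol for every puzzle, contradicting the lemma with $J=[n]$.

\begin{proof}[Proof of Lemma~\ref{lem:puzzle}]
We use induction on $t$. For $t=0$ use a single color from $J$. In this color, $U$ has the polygon $\{y\ge0\}$, and $V$ has either $\{y\le0\}$ or $\{y\le-1\}$. The answer is not constant.

\paragraph{Construction.}
Let $t\ge1$. Put $K=J\cup\{0\}$ if $|J|\ge2$, and $K=\{0\}$ otherwise. For each $o\in K$ put $J_o=J\setminus\{o\}$, which is nonempty. By induction there is a puzzle $(U_o,V_o)$, supported on $J_o$, that has no $(t-1,|J_o|)$-protocol.

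Let $\Sigma=\prod_{o\in K}V_o$. Let $M$ be given by the Hales--Jewett theorem for $\Sigma$ and $c=n+2$. A \emph{slot} is a pair $s=(o,r)\in K\times[M]$. Thus a word $\sigma\in\Sigma^M$ specifies a tuple $\sigma^s\in V_o$ for each slot $s=(o,r)$.

Assign distinct integers $x_s$ to the slots. For a small rational $\delta>0$, define the affine bijections
\[
\phi_s(x,y)=\bigl(x_s+\delta x,\ \ x_s^2+2x_s\delta x-\delta^2y\bigr).
\]
The map $\phi_s$ sends the half-plane $\{y\le ax+b\}$ onto
\begin{equation}\label{eq:image}
\bigl\{y\ge2x_sx-x_s^2-\delta a(x-x_s)-\delta^2b\bigr\},
\end{equation}
and likewise with both inequalities reversed. So it exchanges upper and lower polygons. Define tuples of polygons by
\[
u(\sigma)_j=\bigcap_s\phi_s(\sigma^s_j)\quad(\sigma\in\Sigma^M),\qquad\qquad v(s,u')_j=\phi_s(u'_j)\quad(s=(o,r),\ u'\in U_o).
\]
Let $U$ be the set of all $u(\sigma)$, and let $V$ be the set of all $v(s,u')$. Then $(U,V)$ is a puzzle supported on $J$.

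\paragraph{Only one slot matters.}
We claim that, for small enough $\delta$,
\begin{equation}\label{eq:meet}
u(\sigma)\text{ and }v(s,u')\text{ meet}\quad\Longleftrightarrow\quad u'\text{ and }\sigma^s\text{ meet}.
\end{equation}
The forward direction holds because $\phi_s$ is a bijection. For the converse, fix in advance a common point $w$ for each meeting pair in each puzzle $(U_o,V_o)$. It suffices to show that $\phi_s(w)\in\phi_{s'}(C)$ for every slot $s'\ne s$ and every half-plane $C$ used to define a polygon in one of the sets $V_o$.

As $\delta\to0$, the point $\phi_s(w)$ tends to $(x_s,x_s^2)$. So its slack in the inequality \eqref{eq:image} for $\phi_{s'}(C)$ tends to $x_s^2-2x_{s'}x_s+x_{s'}^2=(x_s-x_{s'})^2>0$. There are finitely many choices of $w$, $s$, $s'$ and $C$, so one $\delta$ works for all of them.

\paragraph{Eliminating the first message.}
Suppose that $(U,V)$ has a $(t,|J|)$-protocol. Let $\chi(\sigma)$ record the first message on $u(\sigma)$ if that message is a bit, and only its color if it is a polygon. Then $\chi$ takes at most $n+2$ values. Apply the Hales--Jewett theorem to get a set $E\subseteq[M]$ and a family of words on which $\chi$ is constant. If the constant is a color in $J$, let $o$ be this color. Otherwise let $o=0$. When $|J|=1$ no polygon may be sent, so in every case $o\in K$.

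In the common letter written in the positions of $E$, fix all components except the $o$'th. We obtain a word $\sigma(v')$ for every $v'\in V_o$. This word has $v'$ in the slots $(o,r)$ with $r\in E$, and its other slots do not depend on $v'$. Two consequences follow.
\begin{enumerate}
\item For every color $j$, the polygon $u(\sigma(v'))_j$ is a function of $v'_j$ alone.
\item The first message on $u(\sigma(v'))$ is the same for all $v'\in V_o$. Indeed, it is either a fixed bit, or the polygon of a fixed color $j\notin J_o$. In the second case $v'_j$ is always the whole plane.
\end{enumerate}

Fix a slot $s=(o,r)$ with $r\in E$. Two players holding $u'\in U_o$ and $v'\in V_o$ now simulate the last $t-1$ messages of the protocol on $u(\sigma(v'))$ and $v(s,u')$. The holder of $u'$ speaks first. When the simulation calls for a polygon of color $j$, the speaker sends $u'_j$ or $v'_j$, which determines it. By \eqref{eq:meet}, the output tells whether $u'$ and $v'$ meet.

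If $o\in J$, the omitted first message was a polygon, so fewer than $|J|-1=|J_o|$ polygons are sent. If $o=0$, fewer than $|J|=|J_o|$ are sent. In both cases we have a $(t-1,|J_o|)$-protocol for $(U_o,V_o)$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}

Alice's input is \emph{legal} if it has the form $((1,x_1),\dots,(n,x_n))$ with $x\in\{0,1\}^n$. Bob's input is legal if it has the form $((1,E_1),\dots,(n,E_n))$, where $E_j=g^{-1}(j)$ for some $g:\{0,1\}^n\to[n]$. On legal inputs the function is the parity of $g(x)$, and on all other inputs it is $0$.

An illegal input is certified by a bit that names its owner. For legal inputs, the example $(j,E_j)$ with $j=g(x)$ certifies the value. Both parties check that their inputs are legal, Bob checks that he holds this example, and Alice checks that $x\in E_j$.

Suppose that $n$ is large and that some protocol has cost $T\le n/(10\log n)$. Choose $x$ and $g$ uniformly and independently. Fix the coins so that the protocol is correct with probability at least $2/3$.

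The \emph{skeleton} of a partial transcript is obtained by replacing each of Bob's examples $(j,E_j)$ by the index $j$. There are at most $(3n+3)^T\le2^{n/6}$ skeletons. Let $\sigma$ be a skeleton, and let $J$ be the set of Bob's indices in it. Filling in the sets $E_j$ for $j\in J$ turns $\sigma$ into a sequence of messages. Let $A_\sigma$ be the set of all $x\notin\bigcup_{j\in J}E_j$ that are consistent with Alice's messages in this sequence. If the sequence is not a path of the protocol, put $A_\sigma=\emptyset$.

The set $A_\sigma$ depends only on $(E_j)_{j\in J}$. Given these sets, the values of $g$ on $A_\sigma$ are independent and uniform in $[n]\setminus J$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ over $g$,
\begin{equation}\label{eq:equi}
|A_\sigma\cap E_j|\le\frac{|A_\sigma|}{n-T}+2^{2n/3}\qquad\text{for all $\sigma$ and $j$}.
\end{equation}

Fix such a $g$, and put $\gamma=1/(n-T)+2^{-n/6}$. If $\sigma$ occurs in some execution with this $g$, then $A_\sigma$ is exactly the set of $x$ that reach $\sigma$ and lie in none of the sets sent so far. So the sets $A_\sigma$ are disjoint as $\sigma$ ranges over the occurring skeletons of a given length. By \eqref{eq:equi}, a given message is the first transmitted set that contains $x$ with probability at most $\gamma$. Hence Bob sends a set containing $x$ with probability at most $T\gamma=o(1)$.

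If he does not, then $x\in A_\sigma$ for the final skeleton $\sigma$. The output is determined by $\sigma$, and it is correct only if $x\in E_j$ for one of the $n/2$ indices $j$ of the announced parity. The sets $A_\sigma$ of the occurring final skeletons are disjoint as well. By \eqref{eq:equi}, this event has probability at most $n\gamma/2=1/2+o(1)$.

So the protocol is correct with probability at most $1/2+o(1)$, a contradiction. \qed

\end{document}
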